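# A SHORT PROOF OF THE JENKINS–TRAUB CONVERGENCE THEOREM FOR REAL POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem for the three-stage algorithm of Jenkins and Traub for real polynomials. The hypotheses are theirs: the arithmetic is exact, the fixed shift singles out one zero or one pair of zeros, and the second stage is sufficiently long. The third stage then converges to the corresponding linear or quadratic factor, unless it stops at an exact zero of that factor. Multiple zeros are allowed.

Both cases follow from one perturbation estimate for a linear system of order at most two. Under the same hypotheses, this estimate also shows that the R-order of the third stage is at least $(3+\sqrt5)/2$.

TABLE OF CONTENTS

1. Introduction
2. The residues of the K polynomials
3. The new shift solves a linear system
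4. Convergence of the variable-shift iterations
5. Rate of convergence
6. The three-stage algorithm
7. Proof of global convergence

## 1. Introduction.

Let $P$ be a monic *real* polynomial of degree $n$ with $P(0)\ne0$, and write

$$P(z)=\prod_{i=1}^{j}(z-\rho_i)^{m_i},$$

where the $\rho_i$ are distinct. Jenkins and Traub [4] gave a three-stage algorithm which finds a linear or quadratic factor of $P$ in real arithmetic. Their main result [4, Theorem 7.1] says that it converges whenever the fixed shift singles out one zero or one pair of zeros and is applied sufficiently often. We give a new proof of that theorem.

For a quadratic factor, the proof in [4] expands certain determinants into sums over all pairs of zeros. It then locates the two zeros of the current shift relative to the $\rho_i$ and bounds the sums term by term. For a linear factor, it quotes a separate convergence lemma from the analysis of the complex algorithm in Jenkins and Traub [3]. Ford [2] later placed the complex algorithm in a one-parameter family and showed that its R-order is at least $2.618\ldots$. We know of no later proof for the quadratic iteration.

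The present proof differs from that of [4] in three respects.

(i) One estimate, Lemma 3.1, covers both kinds of factor and both fixed and variable shifts. No convergence result is quoted.

(ii) No determinant is expanded in terms of the $\rho_i$, and no sums over pairs occur.

(iii) The zeros of a shift are never estimated. It is enough that they stay distinct.

Several ingredients are borrowed. The partial fraction description in § 2 goes back to Traub [6] and to [3], [4], and the plan of reducing the global theorem to a local one is that of [3], [4]. The linear system with which § 3 begins appears in [4, § 8], where it is used, after the convergence proof, to interpret the method as a Rayleigh iteration. Our step is to base the proof on this system and to write it in a Lagrange basis, where it is close to the identity.

That step has relatives in Padé approximation, where denominators are viewed as formal orthogonal polynomials (Brezinski [1]) and their convergence is obtained by perturbing a nonsingular system (Saff [5]). The ratio $r(\sigma)$ below is familiar from subspace iteration; see Watkins and Elsner [7].

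The paper is arranged as follows. Sections 2 and 3 contain one lemma each, and local convergence is deduced from them in § 4. The rate of convergence, which is not needed later, is obtained in § 5. The algorithm is stated in § 6, and the global theorem is proved in § 7. We do not reproduce the explicit constants of the local results in [4], since they do not enter the statement of the global theorem.

## 2. The residues of the K polynomials.

Fix $d\in\{1,2\}$ with $d\le j$, and let

$$F(z)=\prod_{k=1}^{d}(z-\rho_k)$$

be the factor sought. The index $k$ always runs from $1$ to $d$. In §§ 2–5, polynomials may have complex coefficients, and *constants depend only on $P$ and $F$.*

We call $K$ a *K polynomial* if

$$\frac{K(z)}{P(z)}=\sum_{i=1}^{j}\frac{c_i}{z-\rho_i},\qquad c_1c_2\cdots c_j\ne0, \tag{2.1}$$

and we call the $c_i$ its *residues*. For example, $P'$ is a K polynomial with residues $m_i$.

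A *shift* is a monic polynomial $\sigma$ of degree one or two whose zeros are simple and are not zeros of $P$. In particular, $z$ is a shift. Every stage of the algorithm uses the operation

$$T_\sigma K=\frac{K+qP}{\sigma},$$

where $q$ is the polynomial of degree less than $\deg\sigma$ which interpolates $-K/P$ at the zeros of $\sigma$, so that the division is exact.

We measure K polynomials and shifts by

$$D(K)=\max_{k\le d<i}\left|\frac{c_i}{c_k}\right|,\qquad r(\sigma)=\max_{k\le d<i}\left|\frac{\sigma(\rho_k)}{\sigma(\rho_i)}\right|.$$

Both are taken to be zero if $j=d$.

**LEMMA 2.1.** *If $K$ is a K polynomial with residues $c_i$ and $\sigma$ is a shift, then $T_\sigma K$ is a K polynomial with residues $c_i/\sigma(\rho_i)$. Hence*

$$D(T_\sigma K)\le D(K)\,r(\sigma).$$

*Proof.* We have $T_\sigma K/P=(K/P+q)/\sigma$. The left side has no finite poles other than the $\rho_i$. The right side vanishes at infinity and has a simple pole at $\rho_i$ with residue $c_i/\sigma(\rho_i)$. ∎

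## 3. The new shift solves a linear system.

From a K polynomial $K$ and a shift $\sigma$ of degree $d$, the algorithm forms a monic polynomial $S(K,\sigma)$ of degree $d$. If $d=1$ and $\sigma=z-s$, then

$$S(K,\sigma)=z-s+\frac{P(s)}{\bar K(s)}, \tag{3.1}$$

where $\bar K$ denotes the monic scalar multiple of $K$. If $d=2$ and $\sigma=(z-s_1)(z-s_2)$, then, with $K_\nu=T_z^{\nu}K$,

$$S(K,\sigma)=\begin{vmatrix}K_0(s_1)&K_0(s_2)&z^2\\ K_1(s_1)&K_1(s_2)&z\\ K_2(s_1)&K_2(s_2)&1\end{vmatrix}\Bigg/\begin{vmatrix}K_1(s_1)&K_1(s_2)\\ K_2(s_1)&K_2(s_2)\end{vmatrix}. \tag{3.2}$$

We say that $S(K,\sigma)$ is *defined* if the denominator is nonzero.

Let $\ell_1,\dots,\ell_d$ be the Lagrange basis of the polynomials of degree less than $d$ for the nodes $\rho_1,\dots,\rho_d$. (If $d=1$, then $\ell_1=1$.) Every monic $\tau$ of degree $d$ satisfies

$$\tau=F+\sum_k\tau(\rho_k)\,\ell_k. \tag{3.3}$$

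Thus $\tau\to F$ if and only if

$$e(\tau)=\max_k|\tau(\rho_k)|$$

tends to zero.

**LEMMA 3.1.** *There is a constant $C\ge1$ with the following property. Let $K$ be a K polynomial and $\sigma$ a shift of degree $d$, with $D(K)\le1/n$ and $C\,D(K)\,r(\sigma)\le1$. Then $S(K,\sigma)$ is defined and*

$$e(S(K,\sigma))\le C\,D(K)\,r(\sigma).$$

*Proof.* Put $g_i=1$ if $d=1$, and $g_i=\rho_i^{-2}$ if $d=2$. Consider the $d$ linear equations

$$\sum_{i=1}^{j}\frac{g_ic_i\,\tau(\rho_i)}{s-\rho_i}=0,\qquad s\text{ a zero of }\sigma, \tag{3.4}$$

for the $d$ unknown coefficients of a monic polynomial $\tau$ of degree $d$. We first check that if this system is nonsingular, then $S(K,\sigma)$ is defined and is its solution.

For $d=1$, write $\tau=z-t$. Since $\tau(\rho_i)=(s-t)-(s-\rho_i)$, the equation reads

$$(s-t)\frac{K(s)}{P(s)}=\sum_i c_i.$$

The sum is nonzero because $D(K)\le1/n$, so by (2.1) it is the leading coefficient of $K$. Nonsingularity means $K(s)\ne0$, and solving for $t$ gives (3.1).

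For $d=2$, write $\tau=z^2+uz+v$. By Lemma 2.1, $K_\nu$ has residues $c_i\rho_i^{-\nu}$. After multiplication by $P(s)$, the equations therefore read

$$K_0(s)+uK_1(s)+vK_2(s)=0,\qquad s=s_1,s_2.$$

Their determinant is the denominator of (3.2). In the numerator, add $u$ times the second row and $v$ times the third to the first. The first row becomes $(0,0,\tau(z))$, so the quotient is $\tau$.

We now solve (3.4). The $d$ functions $1/(s-z)$ and the $d$ functions $\ell_k(z)/\sigma(z)$ are two bases of the space $\{q/\sigma:\deg q<d\}$. Hence an invertible linear combination of the equations turns (3.4) into

$$\sum_{i=1}^{j}w_i\,\ell_k(\rho_i)\,\tau(\rho_i)=0,\qquad w_i=\frac{g_ic_i}{\sigma(\rho_i)}.$$

Of the first $d$ terms, only the $k$th survives. Dividing by $w_k$, we obtain

$$\tau(\rho_k)+\sum_{i>d}\frac{w_i}{w_k}\,\ell_k(\rho_i)\,\tau(\rho_i)=0. \tag{3.5}$$

By (3.3), this is a system $(I+E)x=y$ for the values $x_k=\tau(\rho_k)$, where

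$$E_{kh}=\sum_{i>d}\frac{w_i}{w_k}\ell_k(\rho_i)\ell_h(\rho_i),\qquad y_k=-\sum_{i>d}\frac{w_i}{w_k}\ell_k(\rho_i)F(\rho_i).$$

Here $|w_i/w_k|\le|g_i/g_k|\,D(K)\,r(\sigma)$, and the numbers $g_i$, $\ell_k(\rho_i)$, $F(\rho_i)$ are constants. So there is a constant $C\ge1$ such that, in the maximum norm,

$$\|E\|,\ \|y\|\le\tfrac12\,C\,D(K)\,r(\sigma).$$

By hypothesis $\|E\|\le\frac12$. The system is therefore nonsingular, and $e(\tau)=\|x\|\le2\|y\|\le C\,D(K)\,r(\sigma)$. ∎

*Note.* When $d=2$, nothing in the hypotheses controls $c_1/c_2$. The change of basis removes this ratio from the equations.

## 4. Convergence of the variable-shift iterations.

Let $K^{(0)}$ be a K polynomial and let $\sigma^{(0)}$ be monic of degree $d$. Both variable-shift iterations of [4] have the form

$$K^{(\lambda+1)}=T_{\sigma^{(\lambda)}}K^{(\lambda)},\qquad \sigma^{(\lambda+1)}=S(K^{(\lambda+1)},\sigma^{(\lambda)}). \tag{4.1}$$

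For $d=1$ this is [4, (6.4)]. For $d=2$ it is [4, (3.1), (3.2)], restated there as (6.6), (6.7). As in [4, § 3], the iteration *stops* if a zero of $\sigma^{(\lambda)}$ is an exact zero of $P$. Write

$$D_\lambda=D(K^{(\lambda)}),\qquad e_\lambda=e(\sigma^{(\lambda)}).$$

The zeros of $F$ are simple, and $F(\rho_i)\ne0$ for $i>d$. By continuity there is a constant $B\ge n$ such that every monic $\tau$ of degree $d$ with $e(\tau)\le1/B$ has simple zeros and satisfies $|\tau(\rho_i)|\ge1/B$ for $i>d$. Put $A=BC$.

**THEOREM 4.1.** *Assume $AD_0\le\frac12$ and $Ae_0\le\frac12$. Then either the iteration* (4.1) *stops at an exact zero of $F$, or it is defined for all $\lambda$ and $\sigma^{(\lambda)}\to F$.*

*Proof.* Suppose $AD_\lambda\le\frac12$ and $Ae_\lambda\le\frac12$. By the choice of $B$, either $\sigma^{(\lambda)}$ vanishes at a zero of $F$, or it is a shift with $r(\sigma^{(\lambda)})\le Be_\lambda$. In the second case Lemma 2.1 gives

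$$D_{\lambda+1}\le A\,D_\lambda e_\lambda\le\tfrac12D_\lambda. \tag{4.2}$$

In particular, $D_{\lambda+1}\le1/n$ and $C\,D_{\lambda+1}\,r(\sigma^{(\lambda)})\le A\,e_\lambda D_{\lambda+1}\le1$. By Lemma 3.1, $\sigma^{(\lambda+1)}$ is defined and

$$e_{\lambda+1}\le A\,e_\lambda D_{\lambda+1}\le\tfrac12e_\lambda. \tag{4.3}$$

The theorem follows by induction. ∎

## 5. Rate of convergence.

Together, (4.2) and (4.3) have the form of the error inequality for the secant method, and the classical argument applies. Let $f_1=f_2=1,\ f_3=2,\dots$ be the Fibonacci numbers.

**THEOREM 5.1.** *Under the hypotheses of Theorem* 4.1, *suppose the iteration does not stop. Then, for a constant $C'$ and all $\lambda\ge0$,*

$$Ae_\lambda\le2^{-f_{2\lambda+2}},\qquad \frac{|\sigma^{(\lambda+1)}(\rho_k)|}{|\sigma^{(\lambda)}(\rho_k)|^2}\le C'\,2^{-f_{2\lambda+1}}.$$

*Proof.* In the sequence $AD_0,Ae_0,AD_1,Ae_1,\dots$, the first two terms are at most $\frac12$, and each later term is at most the product of the preceding two. So the $m$th term is at most $2^{-f_m}$. This gives the first bound, and also $AD_\lambda\le2^{-f_{2\lambda+1}}$.

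Now use (3.5) with $\tau=\sigma^{(\lambda+1)}$. If the $c_i$ are the residues of $K^{(\lambda)}$, then $w_i=g_ic_i/\sigma^{(\lambda)}(\rho_i)^2$ by Lemma 2.1. Hence

$$|w_i/w_k|\le|g_i/g_k|\,B^2D_\lambda\,|\sigma^{(\lambda)}(\rho_k)|^2,\qquad i>d.$$

Since $e(\tau)\le1$, the values $\tau(\rho_i)$ are bounded by a constant, by (3.3). The second bound follows. ∎

Thus convergence is faster than second order, as in [4, § 5]. Since $f_{2\lambda+2}$ is asymptotic to a positive multiple of $((3+\sqrt5)/2)^\lambda$, the R-order is at least $(3+\sqrt5)/2$. For $d=1$ this value is due to Ford [2].

## 6. The three-stage algorithm.

Choose a real shift $\sigma=(z-s_1)(z-s_2)$ such that, with the zeros of $P$ suitably numbered, either

$$|\sigma(\rho_1)|<|\sigma(\rho_i)|,\qquad i=2,\dots,j, \tag{6.1}$$

or

$$|\sigma(\rho_1)|=|\sigma(\rho_2)|<|\sigma(\rho_i)|,\qquad i=3,\dots,j. \tag{6.2}$$

Put $d=1$ in the first case and $d=2$ in the second. In [4] the shift also satisfies $|s_1|=|s_2|\le\min|\rho_i|$. We shall not need this restriction. For integers $0\le M\le L$, the algorithm is as follows.

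*Stage* 1 (No shift). Form $K^{(M)}=T_z^{M}P'$.

*Stage* 2 (Fixed shift). Form $K^{(L)}=T_\sigma^{L-M}K^{(M)}$.

*Stage* 3 (Variable shift). If $d=1$, put

$$\sigma^{(L)}=z-\operatorname{Re}t_L,\qquad t_L=s_1-\frac{P(s_1)}{\bar K^{(L)}(s_1)}.$$

If $d=2$, put $\sigma^{(L)}=S(K^{(L)},\sigma)$. Then apply (4.1) for $\lambda=L,L+1,\dots$. When $d=1$ we write $\sigma^{(\lambda)}=z-s^{(\lambda)}$.

## 7. Proof of global convergence.

**THEOREM 7.1** (Jenkins and Traub). *Let $P$ be a monic real polynomial with $P(0)\ne0$, let $\sigma$ be a real quadratic shift satisfying* (6.1) *or* (6.2), *and fix $M$. For every sufficiently large $L$, Stage* 3 *is well defined. Either it stops at an exact zero of $F$, or, as $\lambda\to\infty$,*

$$s^{(\lambda)}\to\rho_1\quad\text{in case (6.1)},\qquad \sigma^{(\lambda)}\to(z-\rho_1)(z-\rho_2)\quad\text{in case (6.2)}.$$

*Proof.* In both cases $r(\sigma)<1$. By Lemma 2.1, $K^{(M)}$ and $K^{(L)}$ are K polynomials and

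$$D(K^{(L)})\le D(K^{(M)})\,r(\sigma)^{L-M}\to0\qquad(L\to\infty).$$

If $d=2$, Lemma 3.1 shows that $\sigma^{(L)}=S(K^{(L)},\sigma)$ is defined for large $L$ and tends to $F$.

If $d=1$, apply the same lemma to the shift $z-s_1$, which does not depend on $L$. It shows that $z-t_L=S(K^{(L)},z-s_1)$ is defined for large $L$ and that $t_L\to\rho_1$. Since $P$ and $\sigma$ are real, the conjugate of $\rho_1$ is a zero of $P$ at which $|\sigma|$ has the same value. By (6.1), $\rho_1$ is therefore real, and again $\sigma^{(L)}\to F$.

Hence $AD(K^{(L)})\le\frac12$ and $Ae(\sigma^{(L)})\le\frac12$ for all large $L$. Theorem 4.1, with starting pair $K^{(L)},\sigma^{(L)}$, gives the conclusion. ∎

*Note.* The equality in (6.2) was not used. The conclusion for the quadratic iteration holds whenever $\max(|\sigma(\rho_1)|,|\sigma(\rho_2)|)<|\sigma(\rho_i)|$ for all $i\ge3$.
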